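# D2D Caching with Uncoded Cache Placement: Exact Trade-offs for Two Files and for Large Caches, and a Counterexample to the One-Shot Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study device-to-device (D2D) coded caching with $N\ge2$ files, $K\ge3$ users, caches of $M$ files, and uncoded placement. Yapar, Wan, Schaefer and Caire gave a formula for the average load under uniform demands and stated that it is optimal among one-shot delivery schemes. We drop the one-shot constraint and determine the optimal average and worst-case loads in two regimes. For $N=2$ and every cache size, they are the values of explicit linear programs. For every $N$ and $t=KM/N\ge K-2$, they are given in closed form. We also show that the stated one-shot optimality is false. Whenever $K\ge5$ and $1<t<K-1$, some one-shot scheme has a strictly smaller average load. For a fixed integer $t\ge2$ and $K$ growing in proportion to $N$, the gain is a constant factor. For $N=2$ we determine the correct one-shot trade-off.

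## I. Introduction

Coded caching uses storage at the receivers to turn individual requests into multicast transmissions. Caches are filled in a *placement phase*, before the requests are known, and the requests are served in a *delivery phase*. The placement is *uncoded* if the caches hold plain bits of the files.

Maddah-Ali and Niesen (MAN) [1] introduced the problem for a server with a shared link. For that model the optimum under uncoded placement is known [2], [3], including when several users request the same file [3].

In the D2D model of Ji, Caire and Molisch [4], only the users transmit. Yapar, Wan, Schaefer and Caire [5], [6] combined the schemes of [3] and [4] and showed that the result is within a factor of 2 of optimal under uncoded placement. Their main theorem states that it is exactly optimal under *one-shot* delivery, where each bit is decoded from the signal of a single user.

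Krishnan, Natarajan and Lalitha [8], building on the distributed computing converse of [7], removed the one-shot constraint for the worst-case load when $K\le N$. That case is governed by distinct demands. Other work treats unequal caches [9], coded placement for three users [10], and subpacketization [11]. We are concerned with repeated demands, which always enter the average load and which govern the worst-case load when $K>N$.

**Contributions.** All our results assume uncoded placement and $K\ge3$.

1. For two files and any cache size, we find the exact average and worst-case loads, both with unrestricted delivery and with one-shot delivery.
2. For any number of files and $M\ge N(K-2)/K$, we find the exact average and worst-case loads with unrestricted delivery.
3. For $N\ge2$ and $K\ge5$, we show that the formula of [5, Theorem 1] is the one-shot optimum if and only if $M=N/K$ or $M\ge N(K-1)/K$. We also identify the step of its proof that fails.

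Several ingredients come from earlier work. Compressing each of two files separately, and letting everyone decode both descriptions, is the shared-link method of Sahraei, Quinton and Gastpar [12]. Our final coding step is cooperative data exchange [13], [14]. The converses use the averaging step of [7], [8] and, for one-shot delivery, the per-sender acyclic bound of [5]. The new elements are a demand-dependent division of the sub-files among the senders, and matching bounds on the interference that this division creates.

## II. Problem Setting

### A. Notations

We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $(a)^+=\max\{a,0\}$. The coefficient $\binom ab$ is zero unless $0\le b\le a$. For a set $\mathcal S$ of users, $X_{\mathcal S}=(X_i)_{i\in\mathcal S}$, and similarly for $Z_{\mathcal S}$. All data sizes and entropies are divided by the file length $F$.

### B. D2D Caching Problem Setting

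There are $N\ge2$ independent uniform files $W_1,\dots,W_N$ of $F$ bits, and $K\ge3$ users. User $k$ caches a set $Z_k$ of at most $MF$ bits, where $t=KM/N\in[1,K]$. The sub-file $W_{q,\mathcal V}$ consists of the bits of $W_q$ cached by exactly the users in $\mathcal V$.

Given a demand $\boldsymbol d\in[N]^K$, user $i$ broadcasts a function $X_i$ of $Z_i$, of size $R_i$. Each user $k$ must recover $W_{d_k}$ from $Z_k$ and $X=X_{[K]}$. The load is $R=\sum_iR_i$.

**Definition 1 (One-shot delivery [5]).** Delivery is *one-shot* if, for each $k$, every bit of $W_{d_k}$ outside $Z_k$ is a function of $(Z_k,X_i)$ for some $i$.

Let $R^*_{\rm ave}$ and $R^*_{\rm worst}$ be the infima, over schemes and file lengths, of the average load for uniform $\boldsymbol d$ and of the worst-case load. Their one-shot counterparts are $R^*_{\rm ave,o}$ and $R^*_{\rm worst,o}$.

Let $\mathcal G_q$ be the set of users requesting $W_q$, and let $n_q=|\mathcal G_q|$. Two distinct users with the same request are *mates*. A user without mates is a *unique demander*, and $u=u(\boldsymbol d)$ is the number of such users.

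For integer $t$, the MAN placement divides each file equally among the sets $\mathcal V$ of size $t$. With this placement, the one-shot scheme of [5] has load

$$R_{\rm Y}(\boldsymbol d,t)=\frac{\binom{K-1}{t}-\frac1K\sum_{i}\binom{K-1-N_i}{t}}{\binom{K-1}{t-1}}=\frac1K\sum_{i=1}^K\sum_{\nu=1}^{N_i}\frac{\binom{K-t}{\nu}}{\binom{K-1}{\nu}},\tag{1}$$

where $N_i$ is the number of distinct files requested by the users other than $i$. The last expression is convex in $t$. Hence the lower convex envelope $R_{\rm Y}(t)$ of $\mathbb E_{\boldsymbol d}R_{\rm Y}(\boldsymbol d,t)$ interpolates between consecutive integers. Theorem 1 of [5] asserts that $R^*_{\rm ave,o}=R_{\rm Y}(t)$.

By the usual symmetrization [15], it suffices to consider placements with $|W_{q,\mathcal V}|=x_{|\mathcal V|}$. Indeed, run a given scheme on $N!K!$ file segments, once for each relabeling of the files and users. The new load for $\boldsymbol d$ is the mean of the old loads over the relabelings of $\boldsymbol d$, and one-shot delivery is preserved. Every bit must be cached somewhere, so the *profile* $\boldsymbol x=(x_1,\dots,x_K)$ ranges over

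$$\mathcal P(t)=\Big\{\boldsymbol x\ge0:\ \sum_j\tbinom Kjx_j=1,\ \ \sum_jj\tbinom Kjx_j\le t\Big\}.$$

For a profile $\boldsymbol x$, put

$$m_1=\sum_j\tbinom{K-1}jx_j,\qquad m_2=\sum_j\tbinom{K-2}jx_j,\qquad m=m_1+m_2,\qquad z=x_{K-1}.$$

Thus $m_1$ is the part of a file missed by a given user, and $m_2$ is the part missed by both of two given users.

## III. Main Results

We first define two linear programs. Fix a profile and a demand with $n_1,n_2\ge1$ and $n_1+n_2=K$. Throughout, $(g,h)$ stands for either $(1,2)$ or $(2,1)$. For $s\in[0:n_h]$, let

$$c_{g,s}=\binom{n_h}{s}\sum_{\tau=1}^{n_g-1}\binom{n_g-2}{\tau-1}\frac{x_{s+\tau}}{\tau}.$$

Then $(n_g-1)c_{g,s}$ is the part of $W_g$ that is missed by a given user of $\mathcal G_g$, cached by some other user of $\mathcal G_g$, and cached by exactly $s$ users of $\mathcal G_h$.

The variables are $r_1,r_2\ge0$ and $e_{g,s}\in[0,c_{g,s}]$, with $e_{g,0}=c_{g,0}$. Write

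$$R=n_1r_1+n_2r_2,\qquad \alpha_g=\sum_se_{g,s},\qquad\beta_g=\sum_s\Big(1-\frac s{n_h}\Big)e_{g,s}.$$

Let $\rho(n_1,\boldsymbol x)$ be the minimum of $R$ subject to, for both choices of $(g,h)$,

$$R-r_h\ge m+\beta_g,\tag{2}$$

$$n_hr_h\ge m_1-(n_g-1)\alpha_g+n_hc_{h,0}.\tag{3}$$

Let $\rho_{\rm o}(n_1,\boldsymbol x)$ be the minimum of $R$ subject instead to

$$n_hr_h\ge m_1-(n_g-1)\alpha_g+n_h\beta_h,\tag{4}$$

$$(n_h-1)r_h\ge m_2-(n_g-1)\beta_g+(n_h-1)\alpha_h.\tag{5}$$

For $n_1\in\{0,K\}$, set $\rho=\rho_{\rm o}=Km_1/(K-1)$.

**Theorem 1 (Two files).** *Under uncoded placement, for $N=2$, $K\ge3$ and every $t\in[1,K]$,*

$$R^*_{\rm ave}=\min_{\boldsymbol x\in\mathcal P(t)}2^{-K}\sum_{n=0}^K\binom Kn\rho(n,\boldsymbol x),\qquad R^*_{\rm worst}=\min_{\boldsymbol x\in\mathcal P(t)}\ \max_{n\in[0:K]}\rho(n,\boldsymbol x).$$

*The same expressions with $\rho_{\rm o}$ in place of $\rho$ equal $R^*_{\rm ave,o}$ and $R^*_{\rm worst,o}$.*

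All constraints are jointly linear in the profile and the other variables. Each of the four loads is therefore the value of one linear program with $O(K^2)$ variables.

For the next result, let $\boldsymbol d$ contain at least two distinct requests. Let $\gamma(\boldsymbol d)$ be the smallest of the applicable quantities

$$\begin{aligned}\gamma_1&=\frac{m-um_2}{K-1}&&\text{(always)},\\ \gamma_2&=\frac z{u-1}&&\text{(if }u\ge2),\\ \gamma_3&=z+m_2&&\text{(if some file is requested exactly twice)}.\end{aligned}$$

**Theorem 2 (Large caches).** *Consider uncoded placement with $N\ge2$, $K\ge3$ and $K-2\le t\le K-1$. Take the profile supported on $\{K-2,K-1\}$ with*

$$x_{K-2}=m_2=\frac{K-1-t}{\binom K2},\qquad x_{K-1}=z=\frac{t-K+2}K,\qquad m=Km_2+z.\tag{6}$$

*Put $R^\circ(\boldsymbol d)=(K-t)/(K-1)$ if all users request the same file, and otherwise*

$$R^\circ(\boldsymbol d)=m+\frac{m-\gamma(\boldsymbol d)}{K-2}.\tag{7}$$

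*Then $R^*_{\rm ave}=\mathbb E_{\boldsymbol d}R^\circ(\boldsymbol d)$ and $R^*_{\rm worst}=\max_{\boldsymbol d}R^\circ(\boldsymbol d)$.*

For $t\ge K-1$, all four loads equal $(K-t)/(K-1)$, by the scheme and cut-set argument of [4] (see Section V-A).

**Theorem 3 (Failure of the one-shot formula).** *Assume uncoded placement.*

*(a) Let $N\ge2$ and $K\ge5$. If $1<t<K-1$, then $R^*_{\rm ave,o}<R_{\rm Y}(t)$. For all other $t\in[1,K]$, $R^*_{\rm ave}=R^*_{\rm ave,o}=R_{\rm Y}(t)$.*

*(b) For every integer $t\in[2:K]$ and every $\boldsymbol d$, the MAN placement admits one-shot delivery with load*

$$R_{\rm Y}(\boldsymbol d,t)-\frac{\binom ut}{t\binom Kt}\sum_{q=1}^N(n_q-t)^+.\tag{8}$$

*If the integer $t\ge2$ is fixed, $N\to\infty$ and $K/N\to\kappa\in(0,\infty)$, then, with $P$ a Poisson variable of mean $\kappa$,*

$$\limsup\frac{R^*_{\rm ave,o}}{R_{\rm Y}(t)}\le1-\frac{e^{-\kappa t}}{\kappa}\,\mathbb E(P-t)^+<1.\tag{9}$$

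**Remark 1.** Theorem 3 contradicts [5, Theorem 1], which also appears in [6]. The failing step is [5, Lemma 2], which says that the coefficient $a^{k,i}_{\mathcal V}$ does not depend on the sender $i\in\mathcal V$.

To compute this coefficient, order the users other than $i$ and keep only the first requester of each file. Count the orderings in which $k$ is kept and no kept user before $k$ lies in $\mathcal V$. Take $\boldsymbol d=(1,1,2,2,2)$, $k=1$ and $\mathcal V=\{2,3\}$.

- For $i=2$, an ordering counts unless user 3 is first. This gives $18$.
- For $i=3$, an ordering counts exactly when user 1 precedes user 2. This gives $12$.

The scheme of [5] and its factor-2 guarantee are unaffected.

## IV. Achievable D2D Coded Caching Schemes

We may assume that $t$ is rational, since the expressions in Theorems 1 and 2 are continuous in $t$. The linear programs then have rational optimal solutions. We choose $F$ so that every size below is a whole number of symbols of a sufficiently large field of characteristic 2.

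We use two standard coding facts. First, by a Vandermonde construction, any collection of symbols has $r$ linear combinations, called *parities*, from which anyone missing at most $r$ of the symbols recovers all of them. The second fact is the data exchange theorem.

**Lemma 1 (cf. [13], [14]).** *Consider a collection of symbols, called packets. Each is assigned a nonempty set of holders who can compute it from their caches. Let $f(\mathcal L)$ be the total size of the packets with no holder in $\mathcal L$. Suppose that nonnegative rates satisfy*

$$\sum_{i\notin\mathcal L}R_i\ge f(\mathcal L)\quad\text{for all }\emptyset\ne\mathcal L\subsetneq[K].\tag{10}$$

*Then every user can recover every packet at these rates.*

*Proof.* Let each transmitted symbol be a linear combination, with indeterminate coefficients, of the packets held by its sender. Fix a user $k$ and a nonempty set of packets that $k$ does not hold. Apply (10) to the set $\mathcal L\ni k$ of users holding none of them. It shows that the holders of these packets transmit at least as many symbols as there are packets.

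By Hall's theorem, the packets not held by $k$ can be matched to distinct transmissions of their holders. The corresponding determinant is a nonzero polynomial. Over a large field, all $K$ determinants can be made nonzero simultaneously. ∎

### A. Achievability of Theorem 1

If all users request the same file, apply the scheme of [5] separately to the sub-files with $|\mathcal V|=j$, for each $j$. This is one-shot and has load $Km_1/(K-1)$. Otherwise, fix a feasible point of either linear program.

*1) File splitting.* Write each sub-file of $W_g$ as $W_{g,\mathcal S\cup\mathcal T}$, with $\mathcal S\subseteq\mathcal G_h$, $\mathcal T\subseteq\mathcal G_g$, $s=|\mathcal S|$ and $\tau=|\mathcal T|$. Sub-files with $\tau=n_g$ need not be delivered.

For $1\le\tau<n_g$, take a fraction $e_{g,s}/c_{g,s}$ of the sub-file and split it into equal pieces labeled by the users of $\mathcal T$. (If $c_{g,s}=0$, the sub-file is empty.) Split the rest, or the whole sub-file if $\tau=0$, into equal pieces labeled by the users of $\mathcal S$. There is no rest when $s=0$, since $e_{g,0}=c_{g,0}$.

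*2) Packets.* A *bundle* consists of all pieces with the same $g$, $\mathcal S$, $\tau$ and label. All users of $\mathcal G_g$ other than the label miss the same amount of a bundle. Form exactly that amount of parities of the bundle.

These parities are the packets. They inherit the label, and their holders are the label and the users of $\mathcal S$. A user of $\mathcal G_g$ who knows the packets of a bundle recovers the bundle. Counting what a requester misses gives the following sizes for the packets of $W_g$.

- Those with a given label $j\in\mathcal G_g$ have total size $\alpha_g$. No other user of $\mathcal G_g$ holds them. The amount not held by a given user of $\mathcal G_h$ is $\beta_g$.
- Those with labels in $\mathcal G_h$ have total size $m_1-(n_g-1)\alpha_g$. No user of $\mathcal G_g$ holds them. The amount not held by a given user of $\mathcal G_h$ is $m_2-(n_g-1)\beta_g$.

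*3) One-shot delivery.* Each $i\in\mathcal G_h$ sends parities, of total size $r_h$, of the packets of both files that have label $i$. By symmetry, the amounts of these packets not held by a user of $\mathcal G_g$ and by a mate of $i$ are, respectively,

$$\beta_h+\frac{m_1-(n_g-1)\alpha_g}{n_h}\qquad\text{and}\qquad\alpha_h+\frac{m_2-(n_g-1)\beta_g}{n_h-1}.$$

By (4) and (5), both are at most $r_h$. Thus $X_i$ and the cache give each user all the pieces of its file that have label $i$. This achieves $\rho_{\rm o}$.

*4) Unrestricted delivery.* Give rate $r_h$ to every user of $\mathcal G_h$. The counts above yield

$$f(\{i\})=m+\beta_g\quad(i\in\mathcal G_h),\qquad f(\mathcal G_g)=m_1-(n_g-1)\alpha_g+n_hc_{h,0}.$$

Let $l_g=|\mathcal L\cap\mathcal G_g|$. By symmetry, $f(\mathcal L)$ is a nonnegative combination of products $\binom{n_1-l_1}{a}\binom{n_2-l_2}{b}$. So the slack in (10) is concave in each of $l_1$ and $l_2$ separately.

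By (2) and (3), the slack is nonnegative at $(1,0)$, $(0,1)$, $(n_1,0)$ and $(0,n_2)$. It is zero at $(n_1,n_2)$. Concavity makes it nonnegative at $(l_1,0)$ for $l_1\ge1$, and at $(0,l_2)$ and $(n_1,l_2)$ for $l_2\ge1$. Concavity in $l_1$ then covers every remaining point other than $(0,0)$. Lemma 1 now achieves $\rho$. ∎

*An example.* Let $N=2$, $K=5$, $t=2$ and $\boldsymbol d=(1,1,2,2,2)$, with the MAN placement. Call the files $A$ and $B$. Each sub-file has size $1/10$. Write $A^i_{ij},A^j_{ij}$ for the halves of $A_{ij}$, and likewise for $B$. The transmissions are as follows.

- User 1 sends $B_{12}$.
- Each $l\in\{3,4,5\}$ sends $A_{1l}\oplus A_{2l}$.
- Each $i\in\{1,2\}$ sends $B^i_{i3}\oplus B^i_{i4}$ and $B^i_{i3}\oplus B^i_{i5}$.
- Each $l\in\{3,4,5\}$, with $p<q$ the other two users of this set, sends
$$B^l_{lp}\oplus B^l_{lq},\qquad A^l_{lp}\oplus B^l_{1l},\qquad A^l_{lq}\oplus B^l_{1l},\qquad A^l_{lp}\oplus B^l_{2l}.$$

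Every user other than $l$ caches one of the four halves in the last three sums, and so recovers all four. The other sums are decoded directly. Delivery is one-shot, and the load is $(1+3+2+6)/10=6/5$, whereas (1) gives $5/4$.

For the other two demand types, (1) gives $23/20$ and $3/4$. Hence $R^*_{\rm worst,o}\le6/5$. The example therefore also refutes the worst-case formula in [5, Theorem 2], whose value here is $5/4$.

### B. Achievability of Theorem 2

Use the profile (6). Single-file demands are served as in Section IV-A. For any other demand, write $\gamma=\gamma(\boldsymbol d)$. Since $z/(K-1)\le\gamma\le\gamma_1$, there is $\mu\in[0,m_2]$ with

$$(K-1)\gamma=z+(K-u)\mu.\tag{11}$$

Set $\epsilon_l=m_2/(K-2)$ for unique demanders and $\epsilon_l=(m_2-\mu)/(K-2)$ for the other users. Put $E=\sum_l\epsilon_l$ and

$$R_l=E+\gamma-\epsilon_l\ge0.$$

By (11), $E+\gamma=(m-\gamma)/(K-2)$. The rates therefore sum to $m+E+\gamma$, which is (7).

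*1) Packets.* The sub-files $W_{d_k,[K]\setminus\{k\}}$, and the sub-files $W_{d_k,[K]\setminus\{k,l\}}$ for mates $k,l$, are *plain* packets. Their holders are the users who cache them.

Next fix $l$, and let $\mathcal O_l=\{k:d_k\ne d_l\}$. For each $k\in\mathcal O_l$, cut from $W_{d_k,[K]\setminus\{k,l\}}$ one piece of size $\epsilon_l$ for each label $j\in\mathcal O_l\setminus\{k\}$. This leaves a remainder of size $m_2-(|\mathcal O_l|-1)\epsilon_l\ge0$, which is zero if $l$ has no mate. *Block $l$* consists of the following packets.

- For each $j\in\mathcal O_l$, the sum of the pieces labeled $j$. Its holders are $j$ and the mates of $l$.
- The sum of the remainders. Its holders are the mates of $l$.

A user $k\in\mathcal O_l$ caches every term of these sums except its own. A user who knows all the packets therefore recovers its file, and it remains to check (10).

*2) Cut conditions.* Let $\lambda=|\mathcal L|\in[K-1]$, and let $\Gamma$ be the set of users that have a mate in $\mathcal L$. For $l\in\Gamma$, all of block $l$ is held in $\mathcal L$. For $l\notin\Gamma$, the part of block $l$ not held in $\mathcal L$ has size

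$$a_l=m_2-(|\mathcal L\setminus\{l\}|-1)\epsilon_l.$$

Define $a_l$ by this formula for all $l$. Then

$$\sum_la_l=Km_2-(\lambda-1)E+\sum_{l\in\mathcal L}\epsilon_l,\qquad \sum_{i\notin\mathcal L}R_i=m-(\lambda-1)(E+\gamma)+\sum_{l\in\mathcal L}\epsilon_l.$$

So the slack in (10) is

$$z-(\lambda-1)\gamma+\sum_{l\in\Gamma}a_l-p(\mathcal L),\tag{12}$$

where $p(\mathcal L)$ is the size of the plain packets not held in $\mathcal L$. There are three cases.

*A single user.* Here $p(\mathcal L)=z+|\Gamma|m_2$ and $a_l=m_2$ on $\Gamma$, so (12) is zero.

*Two mates, in a group of size $n$.* Let $\epsilon$ be the common value of $\epsilon_l$ in this group. Here $p(\mathcal L)=m_2$, and (12) equals $z+m_2-\gamma+(n-2)(m_2-\epsilon)$. For $n=2$ this is nonnegative because $\gamma\le\gamma_3$. For $n\ge3$ we have $K\ge4$. Then $m_2-\epsilon\ge m_2/2$ and $\gamma\le\gamma_1\le z+4m_2/3$, so it is again nonnegative.

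*Any other set.* Here $p(\mathcal L)=0$. Let $v$ be the number of users of $\mathcal L$ that are not unique demanders. Then $\lambda\le u+v$, $|\Gamma|\ge v$, and $a_l\ge m_2-(K-2)\epsilon_l=\mu$ on $\Gamma$. So (12) is at least

$$z-(u-1+v)\gamma+v\mu.$$

This is affine in $v\in[0,K-u]$. It is nonnegative at $v=0$ because $(u-1)\gamma\le z$, and it vanishes at $v=K-u$ by (11).

Lemma 1 completes the proof. ∎

### C. Achievability of Theorem 3

*Part (a).* Let $t\in[2:K-2]$ be an integer and use the MAN placement. Consider a demand with $n_1=2$ and $n_2=b=K-2\ge3$. The scheme of Section IV-A applies to this demand for any $N$.

Choose $e_{g,s}=c_{g,s}(t-s)/t$. Vandermonde's identity gives $\alpha_g=m_1/(K-1)$ and $\beta_g=m_2/(K-2)$. Take $r_1=r_2=m_1/(K-1)+m_2/(K-2)$. The load is then $R_{\rm Y}(\boldsymbol d,t)$, and (4) and (5) hold with equality. They read

$$2r_1\ge m_1-(b-1)\alpha_2+2\beta_1,\qquad r_1\ge m_2-(b-1)\beta_2+\alpha_1,\tag{13}$$

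$$br_2\ge m_1-\alpha_1+b\beta_2,\qquad(b-1)r_2\ge m_2-\beta_1+(b-1)\alpha_2.\tag{14}$$

Decrease $e_{1,t-1}$ by a small $\xi>0$. Then $\alpha_1$ falls by $\xi$ and $\beta_1$ falls by $\eta\xi$, where $\eta=1-(t-1)/b>0$.

If $t=2$, then $\eta=(b-1)/b$. The constraints still hold after lowering $r_1$ by $\eta\xi$ and raising $r_2$ by $\xi/b$. The load falls by $(b-2)\xi/b>0$.

If $t\ge3$, then $e_{2,1}$ and $e_{2,2}$ both lie strictly inside their ranges, so $\alpha_2$ and $\beta_2$ can be varied independently. Lower $\beta_2$ by $\xi/b$ and $\alpha_2$ by $\eta\xi/(b-1)$. The right sides of (14) return to their original values, while those of (13) have fallen by $\eta\xi$ and $\xi/b$. So $r_1$ can be lowered.

Serving all other demands as in [5] gives $R^*_{\rm ave,o}<R_{\rm Y}(t)$. A non-integer $t\in(1,K-1)$ has a neighboring integer in $[2:K-2]$, so memory sharing extends the strict inequality to it. The cases of equality are proved in Section V-A.

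*Part (b).* We recall the scheme of [5]. Each sub-file is split into $t$ pieces $W_{q,\mathcal V,i}$ with $i\in\mathcal V$. For each $t$-set $\mathcal A\not\ni i$, put

$$Y^i_{\mathcal A}=\bigoplus_{k\in\mathcal A}W_{d_k,(\mathcal A\cup\{i\})\setminus\{k\},i}.$$

User $i$ picks a set $\mathcal U^i\subseteq[K]\setminus\{i\}$ containing one requester of each file requested by the other users. It sends those $Y^i_{\mathcal A}$ for which $\mathcal A$ meets $\mathcal U^i$.

By [3, Lemma 1], an omitted $Y^i_{\mathcal A}$ is the sum of the codewords $Y^i_{(\mathcal A\cup\mathcal U^i)\setminus\mathcal B}$. Here $\mathcal B\ne\mathcal U^i$ ranges over the subsets of $\mathcal A\cup\mathcal U^i$ that contain exactly one requester of each of those files. Every such $\mathcal B$ contains all unique demanders other than $i$. So a codeword whose index set contains a unique demander is always sent, and is never used in these reconstructions.

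Take a set $\mathcal T$ of $t$ unique demanders and a file $q$ with $n_q>t$. For each $j\in\mathcal G_q$, put $\mathcal S=\mathcal T\cup\{j\}$ and delete the $t+1$ codewords $Y^i_{\mathcal S\setminus\{i\}}$ with $i\in\mathcal S$. Since $t\ge2$, each of their index sets contains a unique demander. In their place, each $j\in\mathcal G_q$ sends $\bigoplus_{k\in\mathcal T}W_{d_k,\mathcal S\setminus\{k\}}$, and one user of $\mathcal T$ sends $W_{q,\mathcal T}$ once.

The same sub-files are delivered, still in one shot. The cost falls from $n_q(t+1)/t$ to $n_q+1$ sub-files. Different pairs $(\mathcal T,q)$ involve different codewords, so the savings add. This proves (8).

By symmetry, the expected saving in (8) equals

$$\frac1t\,\Pr\{1,\dots,t\text{ are unique demanders}\}\,(N-t)\,\mathbb E(P'-t)^+,$$

where $P'$ is binomial with parameters $K-t$ and $1/(N-t)$. The probability is $(1-t/N)^{K-t}\prod_{i=0}^{t-1}(1-i/N)$, which tends to $e^{-\kappa t}$. Also $\mathbb E(P'-t)^+\to\mathbb E(P-t)^+$. Since $R_{\rm Y}(t)\le K/t$, (9) follows. ∎

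## V. Converse Bounds

Fix an arbitrary profile $\boldsymbol x\in\mathcal P(t)$, a demand, and a delivery scheme, which need not be linear.

### A. Basic Inequalities

**Lemma 2 (cf. [7], [8]).** *If $Q$ determines $X_i$ for all $i\notin\mathcal U$, then*

$$(|\mathcal U|-1)H(X|Q)\ge\sum_{i\in\mathcal U}H(X|Z_i,Q).$$

*Proof.* Sum $H(X|Q)\ge H(X_i|Q)+H(X|Z_i,Q)$ over $i\in\mathcal U$, and use $\sum_{i\in\mathcal U}H(X_i|Q)\ge H(X|Q)$. ∎

With $\mathcal U=[K]$ and constant $Q$, the lemma gives

$$R\ge\frac{Km_1}{K-1}\ge\frac{K-t}{K-1}.$$

This settles single-file demands, and it matches $R_{\rm Y}(t)$ for $t\ge K-1$. If $t=1$, each bit is cached exactly once. Then $X_i$ must convey the $N_i$ sub-files $W_{q,\{i\}}$ requested by other users, so $R\ge\sum_iN_i/K=R_{\rm Y}(\boldsymbol d,1)$. This finishes the proof of Theorem 3(a).

For a set $\mathcal D$ of sub-files, define

$$\psi_j(\mathcal D)=H(X_j\mid\text{all sub-files outside }\mathcal D).$$

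This function is nondecreasing, vanishes on $\emptyset$, and depends only on the members of $\mathcal D$ cached by $j$. It is also submodular, because it equals $H(X_j,\mathcal D^c)-H(\mathcal D^c)$ and the sub-files are independent. In particular, it is subadditive.

Repeatedly replacing two incomparable sets by their union and intersection gives the standard uncrossing inequality

$$\sum_{i=1}^n\psi_j(\mathcal A_i)\ge\sum_{\nu=1}^n\psi_j\big(\{\text{sub-files in at least }\nu\text{ of }\mathcal A_1,\dots,\mathcal A_n\}\big).\tag{15}$$

From now on, at least two files are requested. Let $\mathcal D_l$ be the set of sub-files that are neither cached by $l$ nor part of $W_{d_l}$. Define the *excess interference* at user $l$, and its total, by

$$\epsilon_l=H(X|Z_l,W_{d_l})-m_2,\qquad E=\sum_l\epsilon_l.$$

**Lemma 3.** *For all users $l,j$ with $d_j\ne d_l$,*

$$R-R_l\ge H(X|Z_l)=m+\epsilon_l,\tag{16}$$

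$$0\le\psi_j(\mathcal D_l)\le\epsilon_l.\tag{17}$$

*Proof.* User $l$ decodes, so $H(X|Z_l)=m_1+H(X|Z_l,W_{d_l})$. This gives (16). Next,

$$H(X|Z_l,W_{d_l})\ge H(X_j|Z_l,W_{d_l})+H(X|Z_j,Z_l,W_{d_l}).$$

The first term on the right is $\psi_j(\mathcal D_l)$. The second is at least $m_2$, because user $j$ decodes. ∎

### B. Converse for Theorem 1 with Unrestricted Delivery

Let $r_h$ be the mean of $R_i$ over $\mathcal G_h$. We construct variables $e_{g,s}$ that satisfy (2) and (3).

Let $\mathcal B_s$ consist of the sub-files $W_{g,\mathcal V}$ with $|\mathcal V\cap\mathcal G_h|=s$, and put $Q_s=(W_h,\mathcal B_{s+1},\dots,\mathcal B_{n_h})$. If $n_g=1$, set $e_{g,s}=0$. Otherwise define $e_{g,s}$ by

$$(n_g-1)e_{g,s}=\frac1{n_g}\sum_{j\in\mathcal G_g}I(X_{\mathcal G_g};\mathcal B_s|Z_j,Q_s).$$

Each term is at most $I(Z_{\mathcal G_g};\mathcal B_s|Z_j,Q_s)=(n_g-1)c_{g,s}$. Equality holds for $s=0$, because $Q_0$ determines $X_{\mathcal G_h}$ and user $j$ decodes $\mathcal B_0$. So the variables lie in the required ranges.

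*Proof of (2).* By the chain rule, for every $\sigma$,

$$\sum_{s\le\sigma}I(X_{\mathcal G_g};\mathcal B_s|Z_j,Q_s)=H(X_{\mathcal G_g}|Z_j,Q_\sigma)\le\sum_{j'\in\mathcal G_g\setminus\{j\}}\psi_{j'}(\mathcal B_0\cup\dots\cup\mathcal B_\sigma).$$

Averaging over $j$ gives

$$\sum_{s\le\sigma}e_{g,s}\le\frac1{n_g}\sum_{j\in\mathcal G_g}\psi_j(\mathcal B_0\cup\dots\cup\mathcal B_\sigma),$$

which holds trivially if $n_g=1$. A member of $\mathcal B_s$ lies in exactly $n_h-s$ of the sets $\mathcal D_l$ with $l\in\mathcal G_h$. Hence (15) and (17) give

$$\beta_g=\frac1{n_h}\sum_{\sigma=0}^{n_h-1}\sum_{s\le\sigma}e_{g,s}\le\frac1{n_gn_h}\sum_{j\in\mathcal G_g}\sum_{l\in\mathcal G_h}\psi_j(\mathcal D_l)\le\frac1{n_h}\sum_{l\in\mathcal G_h}\epsilon_l.$$

Averaging (16) over $\mathcal G_h$ now yields (2).

*Proof of (3).* For $j\in\mathcal G_g$,

$$\begin{aligned}n_hr_h&\ge H(X|X_{\mathcal G_g},Z_j)=H(W_g|X_{\mathcal G_g},Z_j)+H(X|X_{\mathcal G_g},Z_j,W_g)\\&\ge m_1-I(X_{\mathcal G_g};W_g|Z_j,W_h)+H(X|Z_{\mathcal G_g},W_g).\end{aligned}$$

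The mean over $j$ of the mutual information is $(n_g-1)\alpha_g$. Each $i\in\mathcal G_h$ decodes $W_h$, so $H(X|Z_i,Z_{\mathcal G_g},W_g)\ge(n_h-1)c_{h,0}$. Lemma 2 with $\mathcal U=\mathcal G_h$ then gives $H(X|Z_{\mathcal G_g},W_g)\ge n_hc_{h,0}$. This also holds if $n_h=1$, since then $c_{h,0}=0$. Inequality (3) follows.

Thus $R\ge\rho(n_1,\boldsymbol x)$. ∎

### C. Converse for Theorem 1 with One-Shot Delivery

Assign each bit needed by user $k$ to one sender $i$ from whose signal it is decoded, and call the resulting sets $W^{k,i}$. User $i$ caches $W^{k,i}$, since a bit outside $Z_i\cup Z_k$ is independent of $(X_i,Z_k)$. For $k,l\ne i$ with $d_k\ne d_l$,

$$R_i\ge H(X_i|Z_k)\ge|W^{k,i}|+H(X_i|Z_k,Z_l,W_{d_k})\ge|W^{k,i}|+|W^{l,i}\setminus Z_k|.\tag{18}$$

Define $r_h$ and $\mathcal B_s$ as before. Let $e_{g,s}$ be the mean of $|W^{k,i}\cap\mathcal B_s|$ over distinct $k,i\in\mathcal G_g$, or zero if $n_g=1$. Then $e_{g,s}\le c_{g,s}$. Equality holds for $s=0$, because only users of $\mathcal G_g$ cache $\mathcal B_0$.

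For $k\in\mathcal G_g$ and $l\in\mathcal G_h$, we have $\sum_i|W^{k,i}|=m_1$ and $\sum_i|W^{k,i}\setminus Z_l|=m_2$. The term $i=l$ of the second sum is zero. The mean values are therefore as follows, with $i\ne l$ in the last column.

| Sender | Mean of $\lvert W^{k,i}\rvert$ | Mean of $\lvert W^{k,i}\setminus Z_l\rvert$ |
|---|---|---|
| $i\in\mathcal G_g\setminus\{k\}$ | $\alpha_g$ | $\beta_g$ |
| $i\in\mathcal G_h$ | $\dfrac{m_1-(n_g-1)\alpha_g}{n_h}$ | $\dfrac{m_2-(n_g-1)\beta_g}{n_h-1}$ |

Suppose $n_h\ge2$. Averaging (18) over $i\in\mathcal G_h$, $k\in\mathcal G_g$ and $l\in\mathcal G_h\setminus\{i\}$ gives (4). Exchanging the roles of $k$ and $l$ gives (5).

If $n_h=1$, then $\beta_h=0$ and (4) follows from $R_i\ge|W^{k,i}|$. In this case $(n_g-1)\beta_g=m_2$, so (5) reads $0\ge0$.

Thus $R\ge\rho_{\rm o}(n_1,\boldsymbol x)$. Both programs are exact for every profile and every demand, and minimizing over $\mathcal P(t)$ proves Theorem 1. ∎

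### D. Converse for Theorem 2

We first show that, for an arbitrary profile, each applicable $\gamma_a$ satisfies

$$(K-2)(R-m)\ge m-\gamma_a.\tag{19}$$

*1) The bound with $\gamma_1$.* Summing (16) over $l$ gives

$$(K-1)(R-m)\ge m+E.\tag{20}$$

If $l$ is a unique demander, apply Lemma 2 with $Q=(Z_l,W_{d_l})$ and $\mathcal U=[K]\setminus\{l\}$. It gives $(K-2)(m_2+\epsilon_l)\ge(K-1)m_2$. All $\epsilon_l$ are nonnegative, so $E\ge um_2/(K-2)$. Substituting in (20) gives (19) for $\gamma_1$.

*2) An auxiliary bound.* Let $j\ne k$ be users such that no third user requests $W_{d_j}$ or $W_{d_k}$. Put $Q=(Z_k,W_{d_k,[K]\setminus\{k\}})$. Let $\mathcal C_{j,k}$ consist of the sub-files of $W_{d_k}$ that are cached by $j$ and are not in $Q$. Each of them is missed by some $l\notin\{j,k\}$, and so lies in $\mathcal D_l$. Subadditivity and (17) give

$$\psi_j(\mathcal C_{j,k})\le\sum_{l\notin\{j,k\}}\epsilon_l.\tag{21}$$

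*3) The bound with $\gamma_3$.* Let $j,k$ be the only requesters of some file. Then

$$R-R_j-R_k\ge H(X|X_j,Z_k)\ge H\big(W_{d_k}\big|X_j,Q,(W_q)_{q\ne d_k}\big)=m_1-z-\psi_j(\mathcal C_{j,k}).$$

Add (16) for the other $K-2$ users and apply (21). The result is $(K-2)(R-m)\ge m_1-z=m-\gamma_3$.

*4) The bound with $\gamma_2$.* Let $\mathcal L$ be the set of all $u\ge2$ unique demanders, and fix $k\in\mathcal L$. For $j\in\mathcal L\setminus\{k\}$, (17) and (21) give

$$H(X_j|Q)=\psi_j(\mathcal C_{j,k}\cup\mathcal D_k)\le E-\epsilon_j.$$

Also $H(X_{\mathcal L}|Z_k)\le z+\sum_{j\in\mathcal L\setminus\{k\}}H(X_j|Q)$. Therefore

$$R-\sum_{j\in\mathcal L}R_j\ge H(X|Z_k)-H(X_{\mathcal L}|Z_k)\ge m-z-(u-1)E+\sum_{j\in\mathcal L}\epsilon_j.$$

Adding (16) for all $l\notin\mathcal L$ gives

$$(K-u)(R-m)\ge m-z-(u-2)E.$$

Adding $u-2$ times (20) eliminates $E$ and leaves $(u-1)(K-2)(R-m)\ge(u-1)m-z$. This is (19) for $\gamma_2$.

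*5) Optimizing the placement.* Let $\nu$ be the number of users that miss a uniformly chosen bit. Then $\mathbb E\nu\ge K-t$, and

$$m_1=\frac{\mathbb E\nu}K,\qquad m_2=\frac{\mathbb E[\nu(\nu-1)]}{K(K-1)},\qquad z=\frac{\Pr\{\nu=1\}}K.$$

So $m_1$ and $m_2$ are expectations of convex sequences in $\nu$. The same is true of $(K-2)m_2-z$. To see this, put $\theta=(K-2)/(K-1)\ge1/2$. After multiplication by $K$, the successive differences of its sequence are $-1,\ 2\theta+1,\ 4\theta,\ 6\theta,\dots$, which are nondecreasing.

Inequality (19) reads $(K-2)R\ge(K-1)m-\gamma_a$. For each $a$, the right side is a nonnegative combination of $m_1$, $m_2$ and $(K-2)m_2-z$. It thus equals $\mathbb E\phi(\nu)$ for a convex sequence $\phi$. Since $\phi(0)=0$ and $\phi(1)\ge(K-2)/K$, this sequence is nondecreasing.

By Jensen's inequality, $\mathbb E\phi(\nu)$ is at least the linear interpolation of $\phi$ at $K-t\in[1,2]$, which is its value for the profile (6). Hence $R\ge R^\circ(\boldsymbol d)$ for every profile in $\mathcal P(t)$ and every demand. Together with Section IV-B, this proves Theorem 2. ∎

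## VI. Numerical Evaluations and Conclusions

The table compares the loads for $N=2$, $K=5$ and $\boldsymbol d=(1,1,2,2,2)$ under the MAN placement. At $t=2$ all three values differ.

| $t$ | Formula (1) | One-shot optimum $\rho_{\rm o}$ | Unrestricted optimum $\rho$ |
|---|---|---|---|
| 2 | $5/4$ | $6/5$ | $7/6$ |
| 3 | $2/3$ | $19/30$ | $19/30$ |

Theorem 2 also shows that the optimal trade-off can have corners at non-integer $t$. For $N=3$ and $K=4$, the worst demand has $u=2$ and $\gamma=\min\{(z+2m_2)/3,\ z\}$. The optimal worst-case load is $1$ at $t=2$ and $1/3$ at $t=3$. At $t=12/5$ it is $7/10$, whereas memory sharing gives $11/15$.

Under uncoded placement, we have determined the average and worst-case D2D loads with unrestricted delivery for two files, and for any number of files when $t\ge K-2$. We have also determined the one-shot trade-off for two files. For $N\ge3$ and $1<t<K-2$, the exact average load remains open, with or without the one-shot constraint. By Theorem 3, it lies strictly below the formula of [5] whenever $K\ge5$.

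## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] K. Wan, D. Tuninetti, and P. Piantanida, "On the optimality of uncoded cache placement," arXiv:1511.02256.

[3] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, 2018.

[4] M. Ji, G. Caire, and A. F. Molisch, "Fundamental limits of caching in wireless D2D networks," *IEEE Trans. Inf. Theory*, 2016.

[5] Ç. Yapar, K. Wan, R. F. Schaefer, and G. Caire, "On D2D caching with uncoded cache placement," arXiv:2106.06635.

[6] Ç. Yapar, K. Wan, R. F. Schaefer, and G. Caire, "On the optimality of D2D coded caching with uncoded cache placement and one-shot delivery," arXiv:1901.05921.

[7] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, 2018.

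[8] P. Krishnan, L. Natarajan, and V. Lalitha, "An umbrella converse for data exchange: Applied to caching, computing, and shuffling," arXiv:2010.10459.

[9] A. M. Ibrahim, A. A. Zewail, and A. Yener, "Device-to-device coded caching with distinct cache sizes," arXiv:1903.08142.

[10] W. Wang, N. Liu, and W. Kang, "Three-user D2D coded caching with two random requesters and one sender," arXiv:2209.10225.

[11] X. Zhang, G. Caire, and M. Ji, "Taming subpacketization without sacrificing communication: A packet type-based framework for D2D coded caching," arXiv:2602.12220.

[12] S. Sahraei, P. Quinton, and M. Gastpar, "The optimal memory-rate trade-off for the non-uniform centralized caching problem with two files under uncoded placement," arXiv:1808.07964.

[13] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, 2004.

[14] S. El Rouayheb, A. Sprintson, and P. Sadeghi, "On coding for cooperative data exchange," in *Proc. IEEE Inf. Theory Workshop*, 2010.

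[15] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," *Entropy*, 2018.
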